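# Bandit Convex Optimisation with Unbounded Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bandit convex optimisation the learner sees one number per round, so a single faulty measurement can undo all it has learnt. Robust guarantees for adversarial convex losses have so far required gradient feedback, linearity or smoothness. We remove these requirements. For arbitrary convex losses on a $d$-dimensional body, with $k$ outliers of any size placed after the action is seen, we obtain regret $\tilde O\big(G(d^{3/2}\sqrt T+dk)\big)$ on the remaining rounds. Here $G$ is the magnitude of the losses on those rounds, and the learner need not know it. The first term is the best rate known without outliers. The second is optimal up to logarithms, and its factor $d$ persists even when the outliers are fixed in advance.

## 1 Introduction

Bandit convex optimisation (BCO) is a basic model of sequential decision-making from function values alone (Kleinberg, 2004; Flaxman et al., 2005). It describes tasks such as tuning a simulator or controlling a system from a scalar cost. Over two decades, its regret in dimension $d$ after $T$ rounds has been reduced to $\tilde O(\mathrm{poly}(d)\sqrt T)$ (Bubeck et al., 2017), then to $\tilde O(d^{5/2}\sqrt T)$ (Lattimore, 2020), and recently to $\tilde O(d^{3/2}\sqrt T)$ (Bakhtiari et al., 2026).

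These guarantees assume that each report is the value of a bounded convex function, possibly with benign noise. A crashed evaluation or a faulty sensor can instead return any number at all. The usual loss estimates are linear in the report, so one such number can dominate them.

Three lines of work address related failures. The first concerns outliers under gradient feedback. Van Erven et al. (2021) introduced the *robust regret*, which counts only the inlier rounds. They showed that $k$ outliers add $\Theta(k)$ to it, in units set by the inliers alone. Their filter needs to see the gradient norm.

The second line concerns corrupted bandits (Lykouris et al., 2018), where linear losses are well understood. A unit of corruption costs order $d$ if it is chosen after the action and order $\sqrt d$ if it is chosen before (Bogunovic et al., 2021; He et al., 2022; Liu et al., 2024). Di and Gu (2026) give nearly minimax rates for adversarial linear losses under the stronger kind of corruption. Cheng et al. (2026) go beyond linearity, assuming smooth losses and a bound on the total magnitude of the perturbations.

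The third line concerns offline minimisation of one approximately convex function (Belloni et al., 2015; Risteski and Li, 2016).

This leaves the general bandit problem open. Can the $\sqrt T$ rate survive $k$ unbounded outliers at an additive price, and what is that price per outlier? Clipping the reports is the natural first step. However, a clipped convex function need not be convex, and the right clipping level is unknown.

In this paper we show that the price is $\tilde\Theta(d)$ per outlier. We build on Newton steps with Gaussian exploration (Lattimore and György, 2023; Fokkema et al., 2024) and on restarting when the regret has become negative (Hazan and Li, 2016; Bubeck et al., 2017). The algorithm of Bakhtiari et al. (2026) is also a Newton method with Gaussian exploration, and the outlier-free rate is their result. Our proofs do not call on their analysis, although the outlier-free part of the argument may overlap with it.

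**Contributions.** First, we prove an inequality that bounds a convex loss from below, everywhere, using Gaussian moments of its *clipped* values. Second, we give two algorithms with regret $\tilde O(d^{3/2}\sqrt T+dk)$, one for a known loss range and one that learns the range of the inliers. Third, we prove that the term $dk$ is necessary. Unlike for linear losses, the factor $d$ remains, up to a logarithm, against outliers fixed before play. To our knowledge, these are the first BCO algorithms with $\sqrt T$ regret and a near-optimal additive cost for outliers.

## 2 Background

Let $K\subset\mathbb R^d$ be a convex body and $\mathbb B$ the Euclidean unit ball. For the upper bounds we take $T\ge\max\{d,2\}$ and
$$\tfrac1T\,\mathbb B\subseteq K\subseteq\mathbb B .$$
By John's theorem, an affine change of coordinates achieves this. We assume no Lipschitz or smoothness condition.

### 2.1 Bandit Convex Optimisation

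In round $t$, an adversary who knows the past chooses a convex function $f_t:K\to\mathbb R$. The learner draws $x_t\in K$ without seeing $f_t$ and receives a report $y_t\in\mathbb R$. In the classical problem, $y_t=f_t(x_t)$. Additive noise that does not depend on the action can be included in $f_t$. For $S\subseteq[T]$, write
$$\mathrm{Reg}(S)=\sup_{z\in K}\sum_{t\in S}\big(f_t(x_t)-f_t(z)\big),\qquad G(S)=\max_{t\in S}\,\sup_{x\in K}|f_t(x)|.$$

### 2.2 Outliers and Robust Regret

We use the robust regret of van Erven et al. (2021). The adversary acts after seeing the action, as in the frequency-constrained model of Ezzerg et al. (2025).

**Definition 1 (Inlier Set).** The adversary may choose $y_t$ arbitrarily after seeing $x_t$. A set $S\subseteq[T]$ is a *$k$-inlier set* if $|S|\ge T-k$ and $y_t=f_t(x_t)$ for all $t\in S$.

Outside $S$, neither the losses nor the reports are bounded. The learner is given $k$, but not $S$ or $G(S)$.

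### 2.3 Gaussian Exploration

Let $\xi\sim\mathcal N(0,I)$ and let $F$ be Lipschitz. Gaussian integration by parts gives
$$\mathbb E[F(\xi)\xi]=\mathbb E[\nabla F(\xi)],\qquad \mathbb E[F(\xi)(\xi\xi^\top-I)]=\mathbb E[\nabla F(\xi)\xi^\top]. \tag{1}$$
One function value thus estimates both the gradient and the Hessian of the Gaussian smoothing of $F$.

## 3 Clipping and Convexity

We want to leave ordinary reports untouched while bounding the influence of all others. We therefore use a weight that is flat on a plateau, as in Huber (1964) and Ezzerg et al. (2025).

**Definition 2 (Clipped Report).** Let $\chi(y)=y\min\{1,1/|y|\}$, with $\chi(0)=0$ and $\chi(+\infty)=1$. At *width* $W$, the report $y$ is replaced by $\chi(y/W)$.

When the width is too small, honest losses are clipped and convexity is lost. The next lemma controls the damage by the *probability* of leaving the plateau, however large the overshoot. Throughout, $\delta\in(0,1)$ is a failure probability and
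$$L=100\log(T/\delta).$$

**Lemma 1 (Clipped Surrogate).** *Let $f:\mathbb R^d\to(-\infty,\infty]$ be convex and finite on some open set. Put $F=\chi\circ f$ and*
$$\bar F=\mathbb EF(\xi),\quad p=\mathbb P(|f(\xi)|>1),\quad g=\mathbb E[F(\xi)\xi],\quad H=\mathbb E[F(\xi)(\xi\xi^\top-I)]+7pI.$$
*Then $\|g\|\le1$ and $0\preceq H\preceq8I$. If $f(v)<\infty$ and $M\ge\max\{1,\|v\|\}$, then*
$$\bar F-f(v)-2p|f(v)|\le-\langle g,v\rangle-\frac{v^\top Hv}{2\sqrt L\,M}+2\operatorname{tr}H+(12p+e^{-L})M. \tag{2}$$

The proof is in Appendix D. Inequality (2) is related to the quadratic surrogates of Lattimore and György (2023). It holds at every distance from the sampling mean. Since it allows $f=+\infty$, samples that fall outside $K$ can be treated as clipped values.

## 4 Algorithms and Analysis

We first describe the update shared by both algorithms. We then treat a fixed width and an adaptive one.

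### 4.1 The Clipped Newton Update

For a sufficiently large absolute constant $C$, set
$$D=\sqrt{dTL}+kL,\qquad \rho=CdL^{3/2},\qquad \lambda=CD/\rho,\qquad B=30C\sqrt L\,D,$$
$$R=\lambda\rho^2=C^2\big(d^{3/2}\sqrt T\,L^2+dk\,L^{5/2}\big).$$

The learner stores an affine function $\Lambda$ and a quadratic function $Q$ on $\mathbb R^d$. These determine
$$P=\tfrac12\nabla^2Q,\qquad \mu=\arg\min_{z\in\mathbb R^d}\{\Lambda(z)+\lambda Q(z)\},\qquad v(z)=P^{1/2}(z-\mu). \tag{3}$$
After drawing $X=\mu+P^{-1/2}\xi$ and obtaining a clipped value $Y$, the learner updates
$$\Lambda(z)\leftarrow\Lambda(z)+Y\langle\xi,v(z)\rangle,\qquad Q(z)\leftarrow Q(z)+\frac YB\big(\langle\xi,v(z)\rangle^2-\|v(z)\|^2\big). \tag{4}$$

An outlier changes $Y$ by at most $2$. In norm, this can move the gradient estimate by order $\sqrt d$ and the Hessian estimate by order $d$. Our analysis avoids these factors. Along the direction of any one comparator, $k$ outliers have total influence only $O((k+d)L)$, even though the adversary sees $\xi$ (Lemma 3).

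### 4.2 Algorithms

Fixed-Width Clipped Newton (FW-CN) makes two kinds of step. A *playing step* uses one round of the game. A *barrier step* uses no round: it feeds the update a known convex penalty that pushes the Gaussian into $K$. Fokkema et al. (2024) also handle the constraint through a convex penalty.

> **Algorithm 1: FW-CN.** Input: $T,k,\delta$ and a width $W>0$.
>
> 1. Set $\Lambda=0$ and $Q(z)=\rho^2+\|z\|^2$.
> 2. Compute $P,\mu$ by (3). If $Q(\mu)>2\rho^2$, *restart* from line 1.
> 3. Draw $\lceil T^2L\rceil$ test points from $\mathcal N(\mu,P^{-1})$. Let $\hat p$ be the fraction outside $K$.
> 4. Draw a fresh $\xi\sim\mathcal N(0,I)$ and put $X=\mu+P^{-1/2}\xi$.
> 5. *Barrier step*, if $\hat p>2/T$. With $h(x)=\min_{z\in K}\|x-z\|_P$, set $Y=T^{-12}\chi\big((h(X)-h(\mu))/T\big)$.
> 6. *Playing step*, otherwise. If $X\in K$, play $X$ and set $Y=\chi(y_t/W)$. If $X\notin K$, play $0$ and set $Y=1$.
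> 7. Apply (4). Return to line 2 until $T$ rounds have been played.
>
> *Safeguard.* If $P$ is not positive definite, or $T^{24}$ barrier steps have been made in total, play $0$ from then on.

Adaptive-Width Clipped Newton (AW-CN) sets the width from the $(k+1)$-th largest report, following the top-$k$ filter of van Erven et al. (2021). Bandit feedback adds a difficulty: a loss may be very negative at the comparator and nearly zero at the action. A tiny random perturbation of the action exposes such losses.

> **Algorithm 2: AW-CN.** Input: $T,\delta$ and an integer $k\ge0$. Set $W=0$. In round $t$:
>
> 1. Let $\hat G_t$ be the $(k+1)$-th largest of $|y_1|,\dots,|y_{t-1}|$, or $0$ if $t\le k+1$.
> 2. If $\hat G_t>W$, set $W=2\hat G_t$ and start a fresh copy of FW-CN with this width.
> 3. Let $\tilde x_t$ be the next action of the current copy, or $0$ if $W=0$.
> 4. Play $x_t=(1-1/T)\tilde x_t+U_t/T^2$, where $U_t$ is independent and uniform on $\mathbb B$.
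> 5. Pass $y_t$ to the current copy, if there is one.

### 4.3 Theoretical Guarantees

The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $L$. We begin with the regime in which robustness does not affect the rate.

**Theorem 1 (Robustness at No Cost).** *Run AW-CN with $k=\lfloor\sqrt{dT/L}\rfloor$. With probability at least $1-\delta$, every $k$-inlier set satisfies*
$$\mathrm{Reg}(S)=O\big(G(S)\,d^{3/2}\sqrt T\,L^2\big).$$

When the range is known, FW-CN tolerates any mixture of rare large errors and frequent small ones.

**Theorem 2 (Regret of FW-CN).** *Let $k\ge0$ be real. Suppose that $|f_t|\le W$ on $K$ for all $t$, and that*
$$\sum_{t=1}^T\min\{|y_t-f_t(x_t)|/W,\ 2\}\le2k.$$
*Then, with probability at least $1-\delta$,*
$$\mathrm{Reg}([T])=O\Big(W\big(d^{3/2}\sqrt T\,L^2+dk\,L^{5/2}\big)\Big).$$

For example, if every report is within $\varepsilon W$ of a convex loss, taking $k=\varepsilon T/2$ gives regret $\tilde O\big(W(d^{3/2}\sqrt T+d\varepsilon T)\big)$. Our main result needs no knowledge of the range.

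**Theorem 3 (Regret of AW-CN).** *Against any adversary, with probability at least $1-\delta$, all $k$-inlier sets simultaneously satisfy*
$$\mathrm{Reg}(S)=O\Big(G(S)\big(d^{3/2}\sqrt T\,L^2+dk\,L^{5/2}\big)\Big).$$

Appendix C proves Theorems 1–3.

**When the regret is sublinear.** For fixed $d$, $\delta$ and $G(S)$, the bound is $o(T)$ whenever $k=o(T/\log^{5/2}T)$. In particular, $T^\alpha$ outliers can be tolerated for every $\alpha<1$.

## 5 Lower Bounds

### 5.1 Outliers Chosen After the Action

The first bound adapts the familiar attack that hides a rarely played arm (see Bogunovic et al., 2021; He et al., 2022). We need a version for a convex action set and a budget that counts rounds.

**Theorem 4 (Regret Limits Tolerance).** *Let $K=\{x\ge0:\|x\|_1\le1\}$, and consider losses with $|f_t|\le2$. Suppose a learner has regret at most $r\ge0$, with probability at least $3/4$, against every outlier-free adversary. Then an adversary with at most $8r/d$ outliers forces regret at least $T/2-5r$ on the inliers, with probability at least $1/2$.*

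*Consequently, any robust regret bound $r$ that holds with probability at least $3/4$ against $k$ outliers satisfies $r\ge\min\{dk/8,\ T/12\}$.*

### 5.2 Outliers Fixed in Advance

For linear losses, the price of corruption falls to $\sqrt d$ when the adversary cannot see the current action (Liu et al., 2024). For convex losses it does not. Our construction follows Risteski and Li (2016) in making the loss nearly radial outside a cone.

**Theorem 5 (Oblivious Outliers).** *Let $K=\mathbb B$ and $k\ge1$, and suppose $\varepsilon:=2\log(40T)/d\le1/26$. There is a randomised adversary with $|f_t|\le2$ that fixes its losses, at most $k$ outlier rounds and their report functions before play. Against any learner, with probability at least $1/2$, its inlier set satisfies*
$$\mathrm{Reg}(S)\ge\min\Big\{\frac{k}{416\,\varepsilon},\ \frac{\varepsilon T}4\Big\}=\Omega\Big(\min\Big\{\frac{dk}{\log T},\ \frac{T\log T}{d}\Big\}\Big).$$

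Appendix E proves both theorems.

### 5.3 Discussion

For $k\ge\sqrt{dT}$, Theorems 3 and 4 determine the worst-case robust regret as $\tilde\Theta(G\min\{dk,T\})$. For smaller $k$, we inherit the gap of the outlier-free problem. There the lower bound of Rajaraman and Han is $\Omega(d^{4/3}\sqrt T)$, as reported by Bakhtiari et al. (2026). We do not close that gap.

Our algorithms take $k$ as an input. Theorem 4 explains why: a learner's regret on clean data already limits how many outliers it can survive.

Both algorithms use polynomially many matrix operations, membership tests and projections. The exponents for the barrier steps are very large, having been chosen to keep the proof short, and we make no claim of practical efficiency.

## 6 Conclusion

An unbounded outlier costs $\tilde\Theta(d)$ additional regret in bandit convex optimisation, measured in units of the inlier losses. This price is achievable for adversarial, non-smooth losses of unknown range, while keeping the best known outlier-free rate. Whether $k$ can be learnt when the adversary does not see the current action is a natural next question.

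## Appendix A: Notation and Assumptions

**Constants.** The letter $c$ denotes an absolute constant that may change between occurrences but never depends on $C$.

If $R>T$, Theorems 1–3 are trivial, since a round contributes at most twice the loss bound. We therefore assume $R\le T$. This gives
$$T\ge C^4d^3L^4,\qquad \rho\le T,\qquad dL\le D.$$
We also use $e^{-L}=(\delta/T)^{100}$.

**Steps.** In analysing FW-CN we rescale so that $W=1$. Steps of both kinds are indexed by $j$, and there are at most $2T^{24}$ of them. A *phase* is the sequence of steps between two restarts. Each step has a weight $\omega_j$ and a convex loss $\ell_j$:

- In the playing step of round $t$, $\omega_j=1$, and $\ell_j$ equals $f_t$ on $K$ and $+\infty$ elsewhere.
- In a barrier step, $\omega_j=T^{-12}$ and $\ell_j=(h_j-h_j(\mu_j))/T$.

Thus $\sum_j\omega_j^2\le T+1$, and the barrier steps have total weight at most $T^{12}$.

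The *honest value* is $Y_j^\circ=\omega_j\chi(\ell_j(X_j))$. It differs from $Y_j$ only when $X_j$ is played and misreported. Both values have magnitude at most $\omega_j$.

The symbols $\mathbb E_j$ and $\mathbb P_j$ condition on everything before the draw of $\xi_j$, including $\ell_j$ and $\omega_j$. Let $\bar F_j,p_j,g_j,H_j$ be the quantities of Lemma 1 for the function $\xi\mapsto\ell_j(\mu_j+P_j^{-1/2}\xi)$, and put $H_j^\circ=H_j-7p_jI$. Then
$$\mathbb E_j[Y_j^\circ\xi_j]=\omega_jg_j,\qquad \mathbb E_j[Y_j^\circ(\xi_j\xi_j^\top-I)]=\omega_jH_j^\circ.$$
Let $A_j$ be the $d\times(d+1)$ matrix with $v_j(z)=A_j(z,1)$. We abbreviate $v_j(z)$ to $v_j$.

**Standard facts.**

- **(F1)** For $x\ge0$, $\mathbb P(\|\xi\|>\sqrt d+x)\le e^{-x^2/2}$.
- **(F2)** For a convex body $A$, $\mathbb P(0<\operatorname{dist}(\xi,A)\le x)\le4d^{1/4}x$. This follows by integrating the bound $4d^{1/4}$ on the Gaussian perimeter of convex bodies (Ball, 1993).
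- **(F3)** Let $I_j$ be adapted indicators with conditional means $\pi_j$. With probability at least $1-2e^{-L}$, every initial segment satisfies $\sum I_j\le2\sum\pi_j+L$ and $\sum\pi_j\le2\sum I_j+2L$. This is Ville's inequality for the supermartingales $\exp\sum(I_j-2\pi_j)$ and $\exp\sum(\pi_j/2-I_j)$.
- **(F4)** If $Q\ge0$ is a quadratic function with $\frac12\nabla^2Q=P$, then
$$\big|\sqrt{Q(z)}-\sqrt{Q(z')}\big|\le\|z-z'\|_P\le\sqrt{Q(z)}+\sqrt{Q(z')}.$$
Indeed, $\sqrt{Q(z)}$ is a seminorm of $(z,1)$.

## Appendix B: Structure of the Proofs

Lemma 2 collects the concentration events, none of which depends on the inlier set. Lemma 3 bounds the deviation of the learner's sums from their idealised counterparts, and Lemma 4 sums the surrogate inequality.

Lemma 5 combines these to show that a phase has small regret, and negative regret if it ends in a restart, up to a correction for clipping. This gives the guarantee for FW-CN. For AW-CN, we apply that guarantee to the last $O(\log T)$ widths and use Lemma 6 for all earlier rounds.

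## Appendix C: Robust Regret Analysis

### C.1 High-Probability Events

**Lemma 2.** *In any run of FW-CN, the following hold together with probability at least $1-\delta/(2T)$.*

**(E1)** *Every step has $\|\xi_j\|^2\le5dL$. Every barrier step has $\mathbb P_j(X_j\notin K)\ge1/T$.*

**(E2)** *At most $2L$ playing steps have $X_j\notin K$. Over every initial segment of the playing steps,*
$$\sum p_j\le2\,\#\{j:|\ell_j(X_j)|>1\}+2L,\qquad \sum(Y_j^\circ-\bar F_j)\le\sqrt{2TL}.$$

**(E3)** *Let $\mathcal I$ be any interval of steps on which $\|A_j\|\le T^{10}$. For all $z\in\mathbb R^d$ and all $M\ge\max\{\sqrt{1+\|z\|^2},\ \max_{j\in\mathcal I}\|v_j\|\}$,*
$$\Big|\sum_{\mathcal I}\big(Y_j^\circ\langle\xi_j,v_j\rangle-\omega_j\langle g_j,v_j\rangle\big)\Big|\le c\sqrt{dTL}\,M,$$
$$\Big|\sum_{\mathcal I}\big(Y_j^\circ(\langle\xi_j,v_j\rangle^2-\|v_j\|^2)-\omega_jv_j^\top H_j^\circ v_j\big)\Big|\le c\sqrt{dTL}\,M^2,$$
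$$\sum_{\mathcal I}\big(\langle\xi_j,v_j\rangle^2-64LM^2\big)_+\le c\,dL\,M^2.$$

*Proof.* By (F1), the bound on $\|\xi_j\|$ fails with probability at most $e^{-L}$ per step. By Hoeffding's inequality, $\hat p$ is within $1/T$ of $\mathbb P_j(X_j\notin K)$, except with probability $2e^{-2L}$ per step. This gives (E1). It also gives $\mathbb P_j(X_j\notin K)\le3/T$ in every playing step.

The first two claims of (E2) follow from (F3). For the first, apply it to the playing steps with $\mathbb P_j(X_j\notin K)\le3/T$. The last claim is the maximal Azuma–Hoeffding inequality.

For (E3), fix an interval, a unit vector $\zeta'\in\mathbb R^{d+1}$ and a power of two $M'\in[1,4T^{10}]$. Put $u_j=A_j\zeta'/M'$ if step $j$ occurs and this vector has norm at most one. Put $u_j=0$ otherwise. Then $Z_j=\langle\xi_j,u_j\rangle$ is conditionally a centred Gaussian of variance at most one.

Both $Y_j^\circ Z_j$ and $Y_j^\circ(Z_j^2-\|u_j\|^2)$ have magnitude at most $\omega_j(1+Z_j^2)$, so they are conditionally sub-exponential. After centring, their conditional moment generating functions at $\vartheta$ are at most $e^{c\vartheta^2\omega_j^2}$ for $|\vartheta|\le1/c$. Taking $\vartheta=\pm\sqrt{dL/T}$ bounds each centred sum by $c\sqrt{dTL}$, except with probability $2e^{-3dL}$.

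Similarly,
$$\mathbb E_j\exp\big(\tfrac14(Z_j^2-4L)_+\big)\le1+\sqrt2\,e^{-L}.$$
The product of these bounds over all steps is at most $2$. Hence $\sum(Z_j^2-4L)_+\le12dL$, except with probability $2e^{-3dL}$.

Take a union bound over at most $4T^{48}$ intervals, at most $L$ values of $M'$, and a $T^{-48}$-net of the sphere of size at most $(3T^{48})^{d+1}\le e^{dL}$. The total failure probability is at most $e^{-L}$.

Now fix $z$, and put
$$\zeta=(z,1)/\sqrt{1+\|z\|^2},\qquad M_0=\max\{1,\max_{\mathcal I}\|A_j\zeta\|\}.$$
Choose the nearest net point $\zeta'$ and the power of two $M'\in[2M_0,4M_0)$. Then no $u_j$ with $j\in\mathcal I$ is truncated. On (E1), each summand of (E3), with $A_j\zeta$ in place of $v_j$, is $T^{22}$-Lipschitz in $\zeta$ on the unit ball. Replacing $\zeta'$ by $\zeta$ therefore changes each sum by at most one. Homogeneity and monotonicity in $M$ give (E3).

All failure probabilities sum to at most $10T^{24}e^{-L}\le\delta/(2T)$. ∎

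### C.2 Technical Lemmas

We will prove the following deterministic statement.

**Proposition 1.** *Assume (E1)–(E3). Let $n\le T$, $S\subseteq[n]$ and $\Gamma\in[1,T^6]$ satisfy:*

- *(a) $n-|S|\le k$, and $|f_t|\le\Gamma$ on $K$ for all $t\in S$;*
- *(b) $\sum_{t\le n}|\chi(y_t)-\chi(f_t(x_t))|\le2k$;*
- *(c) at most $2k+1$ rounds $t\le n$ have $|f_t(x_t)|>1$.*

*Then FW-CN with $W=1$ has $\mathrm{Reg}(S)\le R+c\,\Gamma(k+L)$.*

Until this is proved, we assume its hypotheses. We consider only the steps made until round $n$ has been played or the safeguard fires.

In a barrier step, $h_j$ is 1-Lipschitz for $\|\cdot\|_{P_j}$, so $|\ell_j(x)|\le\|v_j(x)\|/T$. Fact (F1) then gives $p_j\le e^{-L}$. For playing steps, (c) and (E2) give $\#\{j:|\ell_j(X_j)|>1\}\le2k+1+2L$. Using (E2) once more,
$$\sum_j\omega_jp_j\le8(k+L)\le cD. \tag{5}$$

**Lemma 3 (Deviation Bound).** *For $\mathcal I,z,M$ as in (E3),*
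$$\Big|\sum_{\mathcal I}\big(Y_j\langle\xi_j,v_j\rangle-\omega_j\langle g_j,v_j\rangle\big)\Big|\le cDM,$$
$$\Big|\sum_{\mathcal I}\big(Y_j(\langle\xi_j,v_j\rangle^2-\|v_j\|^2)-\omega_jv_j^\top H_jv_j\big)\Big|\le cDM^2.$$

*Proof.* Put $\gamma_j=|Y_j-Y_j^\circ|$. Then $\gamma_j\le2$, and $\sum\gamma_j\le2k$ by (b). The third bound of (E3) gives
$$\sum_{\mathcal I}\gamma_j\big(\langle\xi_j,v_j\rangle^2+M^2\big)\le c(k+d)LM^2\le cDM^2.$$
This bounds the effect of replacing $Y_j^\circ$ by $Y_j$ in the second sum of (E3). It also handles the first sum, because $|x|\le(x^2+M^2)/M$. Finally, replacing $H_j^\circ$ by $H_j$ costs at most $7M^2\sum\omega_jp_j\le cDM^2$ by (5). ∎

For $z\in K$, define the *charge* of step $j$ by
$$e_j(z)=\begin{cases}\bar F_j-f_t(z)-2p_j|f_t(z)|&\text{in the playing step of a round }t\in S,\\ 0&\text{in any other playing step},\\ T^{-16}&\text{in a barrier step}.\end{cases}$$
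The charges of any set of playing steps sum to at least $-4T^7$.

**Lemma 4 (Sum of Charges).** *For any interval $\mathcal I$, any $z\in K$ and any $M\ge\max\{1,\max_{\mathcal I}\|v_j\|\}$,*
$$\sum_{\mathcal I}e_j(z)\le\sum_{\mathcal I}\omega_j\Big[-\langle g_j,v_j\rangle-\frac{v_j^\top H_jv_j}{2\sqrt L\,M}+2\operatorname{tr}H_j\Big]+cDM.$$

*Proof.* For rounds in $S$, apply (2). For each of the at most $k$ other rounds, the bracket is at least $-3M$, because $\|g_j\|\le1$ and $0\preceq H_j\preceq8I$.

In a barrier step, apply (E1) and (F2) with $x=1/(8d^{1/4}T)$. They give $\mathbb P_j(h_j(X_j)>x)\ge1/(2T)$, so $\mathbb E_jh_j(X_j)\ge2T^{-3}$. Also,
$$\chi(\ell_j(X_j))\ge\ell_j(X_j)-(\|\xi_j\|-T)_+/T,$$
and $\mathbb E(\|\xi\|-T)_+\le e^{-L}$ by (F1). Since $h_j(z)=0$, we obtain $\bar F_j-\ell_j(z)\ge T^{-4}$. Now use (2) with $p_j\le e^{-L}$ and $|\ell_j(z)|\le M$. It shows that $e_j(z)$ is at most $\omega_j$ times the bracket, plus $15\omega_je^{-L}M$.

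By (5), the errors from all three cases sum to at most $cDM$. ∎

### C.3 Analysis of FW-CN

Fix a phase and number its steps from $1$. A subscript $s+1$ refers to the state after step $s$, before any restart. By (E1),
$$\|Y_j(\xi_j\xi_j^\top-I)\|\le5dL\le B/2. \tag{6}$$
Hence $P_{j+1}\succeq P_j/2\succ0$. Define the idealised counterpart of $Q$ by
$$N_{s+1}(z)=\rho^2+\|z\|^2+\frac1B\sum_{j\le s}\omega_j\,v_j^\top H_jv_j .$$
It is at least $\rho^2$ and is nondecreasing in $s$, because $H_j\succeq0$.

**Lemma 5 (One Phase).** *After each step $s$ of the phase, $Q_{s+1}\ge0$. Put $q=\sqrt{Q_{s+1}(\mu_{s+1})}$ and $\nu=\sqrt{N_{s+1}(z)}$. Then, for all $z\in K$,*
$$\sum_{j\le s}e_j(z)\le\frac R{10}-\lambda(q-\rho)^2-\frac{\lambda\rho}2(\nu-\rho). \tag{7}$$

*Proof.* We show by induction that
$$|Q_j-N_j|\le N_j/2\ \text{ on }\mathbb R^d,\qquad N_j\le T^{16}\ \text{ on }K. \tag{8}$$
This holds for $j=1$. Assume it for all $j\le s$. We derive (7), and (8) for $j=s+1$.

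*1. Applying the deviation bound.* Line 2 of the algorithm ensures $Q_j(\mu_j)\le2\rho^2$ for $j\le s$. By (F4), for all $z\in\mathbb R^d$,
$$\|v_j(z)\|\le\sqrt{Q_j(z)}+\sqrt2\,\rho\le3\sqrt{N_j(z)}\le3\nu.$$
In particular, $\|v_j\|\le3T^8$ on $K$. Any unit vector $(x,b)\in\mathbb R^{d+1}$ equals $T(x/T,1)+(b-T)(0,1)$, and both $x/T$ and $0$ lie in $K$. Therefore $\|A_j\|\le3(2T+1)T^8\le T^{10}$.

Lemma 3 now applies with $M=3\nu$. For all $z\in\mathbb R^d$,
$$\Big|\Lambda_{s+1}(z)-\sum_{j\le s}\omega_j\langle g_j,v_j\rangle\Big|\le cD\nu,\qquad |Q_{s+1}(z)-\nu^2|\le\frac{cD}B\,\nu^2. \tag{9}$$
Since $D/B\le1/C$, the first part of (8) holds for $s+1$ when $C$ is large. In particular, $Q_{s+1}\ge0$.

*2. Bounding the traces.* Let $\bar P_j=\frac12\nabla^2N_j$. Letting $z\to\infty$ along rays in (8) gives $\frac12\bar P_j\preceq P_j\preceq\frac32\bar P_j$. The increment
$$E_j=\bar P_{j+1}-\bar P_j=\omega_jP_j^{1/2}H_jP_j^{1/2}/B$$
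thus satisfies $0\preceq E_j\preceq\bar P_j$. Using $x\le2\log(1+x)$ on $[0,1]$,
$$\omega_j\operatorname{tr}H_j=B\operatorname{tr}(P_j^{-1}E_j)\le2B\operatorname{tr}(\bar P_j^{-1}E_j)\le4B\log\frac{\det\bar P_{j+1}}{\det\bar P_j}.$$
We have $\bar P_1=I$ and $\|\bar P_{s+1}\|\le4\|P_s\|\le4T^{20}$. Therefore
$$2\sum_{j\le s}\omega_j\operatorname{tr}H_j\le8BdL=240R/C. \tag{10}$$

*3. Tracking the minimiser.* Let $\Psi_j=\Lambda_j+\lambda Q_j$ and $m_j=\min\Psi_j$. Then $\Psi_j=m_j+\lambda\|v_j\|^2$ and $m_1=R$. The increments in (4) vanish at $\mu_j$, so $m_{j+1}\le m_j$. By (6),
$$\Psi_{j+1}\ge m_j+\frac\lambda2\|v_j\|^2-|Y_j|\|\xi_j\|\|v_j\|\ge m_j-\frac{Y_j^2\|\xi_j\|^2}{2\lambda}.$$
Summing over the steps gives
$$R-m_{s+1}\le5dTL/\lambda\le5R/C^2. \tag{11}$$

Next, $\lambda\|\mu_{s+1}-\mu_s\|_{P_{s+1}}^2=m_s-m_{s+1}\le5\lambda\rho^2/C^2$. Also, $Q_{s+1}(\mu_s)=Q_s(\mu_s)\le2\rho^2$. By (F4), these imply $q\le2\rho$.

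Dropping the subscript $s+1$ and using (F4) again,
$$\Lambda(z)=m+\lambda\|z-\mu\|_P^2-\lambda Q(z)\ge m+\lambda q^2-2\lambda q\sqrt{Q(z)}.$$
Since $R=\lambda\rho^2$, this rearranges to
$$-\Lambda(z)\le(R-m)-\lambda(q-\rho)^2+2\lambda q\big(\sqrt{Q(z)}-\rho\big).$$
By (9), $\sqrt{Q(z)}\le(1+cD/B)\nu$. Using (11), $q\le2\rho$, $\nu\ge\rho$ and $\lambda\rho\le B$, we obtain
$$-\Lambda_{s+1}(z)\le\frac{5R}{C^2}-\lambda(q-\rho)^2+4\lambda\rho(\nu-\rho)+cD\nu. \tag{12}$$

*4. Combining the bounds.* Let $z\in K$, and apply Lemma 4 with $M=3\nu$. Since $B/(6\sqrt L)=5\lambda\rho$, its curvature term is
$$\sum_{j\le s}\frac{\omega_jv_j^\top H_jv_j}{6\sqrt L\,\nu}=\frac{5\lambda\rho}{\nu}\big(\nu^2-\rho^2-\|z\|^2\big)\ge5\lambda\rho(\nu-\rho)-5\lambda.$$
Combine this with (9), (10), (12) and $\lambda\le R/C^2$ to get
$$\sum_{j\le s}e_j(z)\le\frac{cR}C-\lambda(q-\rho)^2-\lambda\rho(\nu-\rho)+cD\nu.$$
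We have $D\nu=\big(R+\lambda\rho(\nu-\rho)\big)/C$. A sufficiently large absolute constant $C$ therefore gives (7).

*5. Closing the induction.* The left side of (7) is at least $-4T^7$, and $\lambda\rho\ge2$. Hence $\nu\le\rho+5T^7\le T^8$ on $K$. This is the second part of (8) for $s+1$. ∎

**Proof of Proposition 1.** A phase that ends in a restart has $q>\sqrt2\,\rho$. By (7), its total charge is at most $\big(\frac1{10}-(\sqrt2-1)^2\big)R<0$ for every $z\in K$. The last phase contributes at most $R/10$. Thus, over all steps,
$$\sum_je_j(z)\le R/10\qquad\text{for all }z\in K. \tag{13}$$

If there are $n_b$ barrier steps, (13) gives $n_bT^{-16}\le R/10+4T^7$. Hence $n_b\le5T^{23}<T^{24}$. Since $P$ also stays positive definite, the safeguard does not fire before round $n$ is played.

For $t\in S$ with playing step $j$,
$$f_t(x_t)\le Y_j^\circ+2\Gamma\,\mathbf 1\{|\ell_j(X_j)|>1\}.$$
The indicators sum to at most $2k+1+2L$. By (E2) and (a), the sum of $Y_j^\circ-\bar F_j$ over $S$ is at most $\sqrt{2TL}+2k$. Barrier charges are positive, so (13) and (5) give
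$$\sum_{t\in S}\big(\bar F_j-f_t(z)\big)\le R/10+16\Gamma(k+L).$$
Adding these bounds proves the proposition. ∎

**Proof of Theorem 2.** Rescale to $W=1$. Apply Proposition 1 with $n=T$, $S=[T]$ and $\Gamma=1$. Conditions (a) and (c) are immediate. Condition (b) holds because $|\chi(y)-\chi(y')|\le\min\{|y-y'|,2\}$. ∎

### C.4 Analysis of AW-CN

**Lemma 6 (Negative Losses Are Visible).** *Let $f:K\to\mathbb R$ be convex, and put $b=\max\{0,-\inf_Kf\}$. Let $x=(1-1/T)\tilde x+U/T^2$, where $\tilde x\in K$ is fixed and $U$ is uniform on $\mathbb B$. Then $x\in K$ and*
$$\mathbb P\big(|f(x)|<b/(4T^4)\big)\le1/T.$$

*Proof.* We have $x\in K$ because $U/T\in K$. The number $b$ is finite because $f$ has an affine minorant, and we may assume $b>0$.

Choose $z\in K$ with $f(z)\le-b/2$. Put $\beta=b/(4T^4)$ and $x'=(1-T^{-4})x+T^{-4}z$. By convexity, $f(x)<\beta$ implies $f(x')\le-\beta$. Hence
$$\mathbb P(|f(x)|<\beta)\le\mathbb P(f(x')\le-\beta)-\mathbb P(f(x)\le-\beta).$$
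The right side is at most the total variation distance between $x$ and $x'$.

Both points are uniform on balls contained in a common ball of radius $T^{-2}+2T^{-4}$. Each of the two balls fills at least a fraction $1-3d/T^2$ of it. The distance is therefore at most $6d/T^2\le1/T$. ∎

**Proof of Theorem 3.** Each copy of FW-CN faces the convex losses
$$\tilde f_t(x)=f_t\big((1-1/T)x+U_t/T^2\big).$$
We may regard $U_t$ as drawn before the copy acts, so Lemma 2 applies to each copy conditionally on its start. There are at most $T$ copies.

Given the past, $U_t$ is also independent of $(f_t,\tilde x_t)$. Write $b_t=\max\{0,-\inf_Kf_t\}$. By Lemma 6 and (F3), at most $2L$ rounds violate
$$|f_t(x_t)|\ge b_t/(4T^4). \tag{14}$$
These events hold together with probability at least $1-\delta$.

On this event, fix a $k$-inlier set $S$ and a point $z\in K$. We may assume that $G=G(S)$ is positive and finite. Any $k+1$ reports include an inlier, so $\hat G_t\le G$ and every width is at most $2G$. After line 2 of the algorithm, we always have $\hat G_t\le W$.

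*1. Rounds with $W<G/T^6$.* These form an initial segment. In its last round, $\hat G_t<G/T^6$. Hence at most $k+1$ reports in the segment have magnitude at least $G/T^6$.

Set aside those rounds and the rounds violating (14). Their inliers contribute at most $2G(k+1+2L)$ to the regret. Every remaining inlier in the segment has $|f_t(x_t)|<G/T^6$, and thus $b_t\le4G/T^2$. Together these inliers contribute at most $G$.

*2. Rounds with $W\ge G/T^6$.* The width more than doubles at each change. These rounds therefore involve at most $L$ copies, whose widths sum to at most $4G$.

Apply Proposition 1 to each copy, with losses $\tilde f_t/W$, the part of $S$ in its rounds, and $\Gamma=\max\{1,G/W\}$. Conditions (a) and (b) hold because $S$ is a $k$-inlier set. For (c), note that $\hat G_t\le W$ in the copy's last round. At most $k+1$ of its reports thus exceed $W$ in magnitude, and at most $k$ are false.

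The copies contribute at most $4GR+cGL(k+L)$ against the comparator losses $\tilde f_t(z)$. Finally, convexity gives $\tilde f_t(z)\le f_t(z)+2G/T$ for $t\in S$. Since $L(k+L)\le R$, the total regret is $O(GR)$. ∎

**Proof of Theorem 1.** This is Theorem 3 with $kL\le\sqrt{dTL}$. ∎

## Appendix D: The Clipped Surrogate

We prove Lemma 1. Let $Z\sim\mathcal N(0,1)$ have density $\varphi$. Put $H^\circ=H-7pI$ and $a=1/(2\sqrt L)\le1/4$. Since $|F|\le1$,
$$\|g\|\le\mathbb E|Z|\le1,\qquad \|H^\circ\|\le\mathbb E|Z^2-1|=4\varphi(1)<1.$$
In particular, $H\preceq8I$.

**Reduction to Lipschitz functions.** For large $n$, the function $f^{(n)}(x)=\inf_y\{f(y)+n\|x-y\|\}$ is finite, convex, Lipschitz and at most $f$. At each interior point of the domain of $f$, it eventually equals $f$. Outside the closure of that domain, it tends to $+\infty$. The boundary has measure zero, so the quantities $\bar F,p,g,H$ for $f^{(n)}$ converge to those for $f$.

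It therefore suffices to treat finite Lipschitz $f$, provided we prove (2) with $f(v)$ replaced by an arbitrary real number $y\ge f(v)$.

**Positivity of $H$.** Fix a unit vector $u$, and condition on the component $x$ of $\xi$ orthogonal to $u$. The function $\phi(s)=\max\{f(x+su),-1\}$ is convex, and $F=\min\{\phi,1\}$ on this line. Put $\pi=\mathbb P(\phi(Z)>1)$. We claim that
$$\mathbb E[F(x+Zu)(Z^2-1)]\ge-7\pi. \tag{15}$$

This is immediate if $\pi\ge1/7$. Otherwise $\pi<\mathbb P(Z>1)$, so the interval $\{\phi\le1\}$ has endpoints $\alpha\le-1$ and $\beta\ge1$, possibly infinite. Let $m$ be a subgradient of $\phi$ at $0$. Integration by parts and monotonicity of $\phi'$ show that the left side of (15) equals
$$\int_\alpha^\beta\phi'(s)\,s\,\varphi(s)\,ds\ge m\big(\varphi(\alpha)-\varphi(\beta)\big).$$

The case $m=0$ is immediate, and by symmetry we may take $m>0$. Then $\beta$ is finite and $1\ge\phi(\beta)\ge-1+m\beta$. The last display is thus at least $-2\varphi(\beta)/\beta$. For $\beta\ge1$, Mills' inequality gives $\varphi(\beta)/\beta\le2\,\mathbb P(Z>\beta)\le2\pi$. This proves (15).

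Averaging over $x$ gives $u^\top H^\circ u\ge-7p$, so $H\succeq0$.

**Inequality (2).** If $p\ge1/2$, the left side is at most $1$ and the right side is at least $-M-2M+6M\ge1$. So assume $p<1/2$.

Let $A=\{|f|\le1\}$ and $J(x)=F(x)-\langle\nabla F(x),x\rangle$. Almost everywhere on $A$ we have $F=f$ and $\nabla F=\nabla f$. Off $A$ we have $\nabla F=0$. By convexity, almost everywhere,
$$J(x)+\langle\nabla F(x),v\rangle\le y+(1+|y|)\mathbf 1_{A^c}(x).$$

Write $v=\|v\|u$ with $\|u\|=1$. Let $w(x)=1+\chi(a\langle u,x\rangle)$, so that $0\le w\le2$ and $\mathbb Ew(\xi)=1$. Multiplying by $w$ and integrating gives
$$\mathbb E[wJ]+\mathbb E[w\langle\nabla F,v\rangle]\le y+2p(1+|y|). \tag{16}$$
We bound the two terms on the left from below.

*The first term.* Put $b=\max\{f(0),-1\}$. On $A\cap(-A)$, convexity gives $b\le\frac12(F(x)+F(-x))$. This set has probability at least $1-2p>0$. Hence $b\le1$, and integrating gives $b\le\bar F+4p$.

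The function $V=b+2\cdot\mathbf 1_{A^c}-J$ is nonnegative almost everywhere, since $J\le f(0)$ on $A$ and $J\le1$ off $A$. By (1), $\mathbb EJ=\bar F-\operatorname{tr}H^\circ$. Therefore
$$\mathbb E[wJ]\ge b-2\,\mathbb EV=2\,\mathbb EJ-b-4p\ge\bar F-2\operatorname{tr}H^\circ-8p.$$

*The second term.* Let $\psi(s)=\chi(as)-as$, which vanishes for $|s|\le1/a$. With $Z=\langle u,\xi\rangle$, we have $w=1+aZ+\psi(Z)$. Integration by parts gives
$$\big|\mathbb E[\psi(Z)\,\partial_uF]\big|=\big|\mathbb E[F\cdot(Z\psi(Z)-\psi'(Z))]\big|\le a\,\mathbb E\big[(1+Z^2)\mathbf 1\{|Z|>1/a\}\big].$$
By Cauchy–Schwarz, this is at most $\sqrt{12}\,a\,e^{-1/(4a^2)}\le e^{-L}$. Using (1) and $H\succeq0$,
$$\begin{aligned}\mathbb E[w\langle\nabla F,v\rangle]&\ge\langle g,v\rangle+a\|v\|\,u^\top H^\circ u-e^{-L}\|v\|\\&\ge\langle g,v\rangle+\frac{a\,v^\top Hv}M-(2p+e^{-L})M.\end{aligned}$$

Substitute both bounds into (16), and use $\operatorname{tr}H^\circ\le\operatorname{tr}H$ and $M\ge1$. This gives (2). ∎

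## Appendix E: Proofs of the Lower Bounds

Both proofs use the same coupling. Let $V_t$ be independent and uniform on $[0,1)$, and let $s_t$ be determined before $V_t$ is drawn. Then the variables $U_t=(V_t+s_t)\bmod1$ are again independent and uniform. They are also independent of any initial randomness, including the learner's seed. When $s_t\in[0,1]$,
$$V_t=U_t-s_t+\mathbf 1\{U_t<s_t\}. \tag{17}$$

**Proof of Theorem 4.** Consider a reference run without outliers, with losses $\frac12\|x\|_1+V_t$. By hypothesis, the event $\mathcal E=\{\sum_t\|x_t\|_1\le2r\}$ has probability at least $3/4$.

For a coordinate $i$, take $s_t=x_{t,i}$ in the coupling. Let $N_i$ count the rounds in which $U_t<x_{t,i}$ and $\sum_{t'\le t}\|x_{t'}\|_1\le2r$. Given the past and $x_t$, the first condition has probability $x_{t,i}$. Hence $\sum_i\mathbb EN_i\le2r$.

Fix $i$ with $\mathbb EN_i\le2r/d$. By Markov's inequality, the event $\mathcal E\cap\{N_i\le8r/d\}$ has probability at least $1/2$.

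The adversary uses the losses $f_t(x)=\frac12\|x\|_1-x_i+U_t$. It adds one to the report whenever $U_t<x_{t,i}$, up to $\lfloor8r/d\rfloor$ times. On the event above, (17) shows that this run coincides with the reference run.

Against the $i$-th basis vector, round $t$ has regret at least $\frac12-\frac12\|x_t\|_1$. The inliers therefore contribute at least $\frac12(T-8r/d)-r\ge T/2-5r$.

For the last claim, suppose $r<dk/8$. Then this adversary uses at most $k$ outliers, so $r\ge T/2-5r$. That is, $r\ge T/12$. ∎

**Proof of Theorem 5.** Draw $\theta$ uniformly from the unit sphere. Let $\mathcal C=\{x:|\langle x,\theta\rangle|\le\sqrt\varepsilon\,\|x\|\}$, and define
$$f(x)=\max\Big\{\|x\|^2-\big(\langle x,\theta\rangle+\varepsilon/2\big)^2,\ \sup_{y\in\mathcal C,\ \|y\|\ge3\sqrt\varepsilon}\big(2\langle y,x\rangle-\|y\|^2\big)\Big\}.$$
Both branches are convex and at most $\|x\|^2$, and $|f|\le1$ on $\mathbb B$. At $x=\theta$, the branches are at most $-\varepsilon$ and $-3\varepsilon$ respectively. Thus $f(\theta)\le-\varepsilon$.

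Put $\Delta(x)=\|x\|^2-f(x)\ge0$, and consider $x\in\mathcal C$. If $\|x\|\ge3\sqrt\varepsilon$, taking $y=x$ gives $\Delta(x)=0$. Otherwise $|\langle x,\theta\rangle|\le3\varepsilon$, and the first branch gives $\Delta(x)\le\kappa:=13\varepsilon^2$. In both cases,
$$f(x)-f(\theta)\ge\varepsilon-\kappa\ge\varepsilon/2. \tag{18}$$

Let $n=\min\{T,\lfloor k/(4\kappa)\rfloor\}$. The adversary draws independent uniform $U_t\in[0,1)$. It uses the loss $f+U_t$ for $t\le n$ and the zero loss afterwards. Its outlier rounds are those $t\le n$ with $U_t<\kappa$, keeping only the first $k$. In those rounds, the report function is
$$x\mapsto f(x)+U_t+\mathbf 1\{U_t<\Delta(x)\}.$$
All of this is fixed before play.

Compare with a reference run whose reports are $\|x_t\|^2+V_t$, coupled through $s_t=\Delta(x_t)$. The reference actions are independent of $\theta$. For fixed $x$, the spherical cap bound (Ball, 1997, Lemma 2.2) gives
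$$\mathbb P(x\notin\mathcal C)\le2e^{-d\varepsilon/2}=1/(20T).$$
The first $n$ reference actions therefore lie in $\mathcal C$ with probability at least $19/20$. By Markov's inequality, with probability at least $3/4$, at most $4\kappa n\le\min\{k,n/2\}$ of these rounds have $U_t<\kappa$.

Both events hold with probability at least $1/2$. On their intersection, (17) shows that the two runs coincide for $n$ rounds. By (18), the regret on the inliers is then at least $n\varepsilon/4$. Since $n\ge\min\{T,k/(8\kappa)\}$, the theorem follows. ∎
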